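# Block Row Kronecker-Structured Linear Systems: A Short Proof and a Correction of the MLSVD Retrieval Conditions

Claude

*Autonomous unpublished manuscript*

Hendrikx and De Lathauwer stated necessary and sufficient conditions for retrieving the multilinear singular value decomposition (MLSVD) of a tensor from a block row Kronecker-structured linear system. We revisit this theorem in its original setting: a real tensor of exactly low multilinear rank, noiseless measurements, and one block row for each factor matrix plus one for the core. Our proof rests on a single observation: after a change of bases, each block row measures a corner of the core. The theorem cannot be proved exactly as printed, because its sufficiency claim for the factor matrices is false. We give a third-order counterexample that persists for generic measurement matrices. We prove that the printed theorem holds for almost every core, and that its necessity claim and its claim about the core hold for every core. Replacing one condition by a rank test on the measurements gives an equivalence without exceptions.

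**Keywords: tensor, multilinear singular value decomposition, compressed sensing, Kronecker, linear system**

## 1. INTRODUCTION

Large multiway datasets are often available only through linear combinations of their entries. Such measurements are cheap to describe when every mode is compressed by its own matrix. A block row Kronecker-structured (BRKS) linear system collects several compressions of this kind. In Hendrikx and De Lathauwer [1], a tensor of order $N$ and low multilinear rank is retrieved from $N+1$ block rows. The first $N$ yield the factor matrices of its MLSVD and the last yields the core. We take the rank conditions for this procedure, [1, Theorem 1], as the main theorem of that paper, and also treat their generic form [1, Theorem 2].

In this paper, we derive all of these conditions from one rank factorization per generating matrix. The argument in [1] is also short. However, it works with vectorized and unfolded Kronecker products, the mixed product property and the multiplicativity of Kronecker rank, and its generic part cites a lemma of Sidiropoulos and Kyrillidis [2]. We need none of these. Each condition becomes a statement about a corner of the core, which also makes visible a gap in the original argument.

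The gap is the inference that $\mathbf S_{[m]}\mathbf K^{\mathrm T}$ has rank $R_m$ as soon as the unfolded core $\mathbf S_{[m]}$ has rank $R_m$ and a Kronecker product $\mathbf K$ has rank at least $R_m$. The row space of $\mathbf S_{[m]}$ may meet the kernel of $\mathbf K$, and we show that the theorem itself can then fail. We therefore prove a corrected theorem rather than the printed one. We are not aware of an earlier report of this failure.

Rank conditions on compressed tensors are well known. In Caiafa and Cichocki [3, Theorem III.1], a tensor is reconstructed from multiway projections, by means of a change of bases, when its compressed version has full multilinear rank. In Cai et al. [4, Theorem 3.3], such conditions characterize exact reconstruction from sampled fibers and a sampled subtensor. The closest work is Prévost et al. [5, Theorems V.1 and V.4], which concerns two compressions of a third-order tensor. It separates deterministic rank conditions on the data from dimension counts for generic tensors, and it normalizes the compression matrices to $[\mathbf I\ \ \mathbf 0]$. Both ideas should be credited to that work. Here we normalize the products of generating and factor matrices instead, which handles arbitrary generating matrices and all block rows at once. Error bounds for random Kronecker measurements, which we do not consider, are given in Haselby et al. [6].

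After fixing the notation, we prove the retrieval conditions and their generic form in Section 2. Section 3 contains the counterexample.

### 1.1. Notations and Definitions

All arrays are real and $N\ge 2$. The rank and column space of a matrix are written $\mathrm r(\cdot)$ and $\mathrm{col}(\cdot)$, and $\otimes$ is the outer product. The columns of the unfolding $\mathbf Y_{[n]}$ are the mode-$n$ vectors of the tensor $\mathcal Y$, and they span its mode-$n$ subspace. The multilinear rank is the tuple of the ranks $\mathrm r(\mathbf Y_{[n]})$. We abbreviate mode products as
$$[\![\mathcal Y;\mathbf M^{(1)},\dots,\mathbf M^{(N)}]\!]=\mathcal Y\cdot_1\mathbf M^{(1)}\cdots\cdot_N\mathbf M^{(N)}.$$
A product in mode $n$ multiplies $\mathbf Y_{[n]}$ from the left, and replaces the vectors of every other mode by linear combinations of them. Hence mode products never increase any entry of the multilinear rank.

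Throughout, $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ is a nonzero tensor of multilinear rank $(R_1,\dots,R_N)$. We write
$$\mathcal X=[\![\mathcal S;\mathbf U^{(1)},\dots,\mathbf U^{(N)}]\!],$$
where the columns of $\mathbf U^{(n)}\in\mathbb R^{I_n\times R_n}$ form an orthonormal basis of the mode-$n$ subspace. The MLSVD [7] chooses bases that make $\mathcal S$ all-orthogonal. None of the conditions below depends on the bases, so we do not impose this choice. The admissible cores are then the tensors of multilinear rank $(R_1,\dots,R_N)$ in $\mathbb R^{R_1\times\cdots\times R_N}$, and they form a nonempty open set.

"Almost every" and "generic" mean outside a set of Lebesgue measure zero. We use the standard fact that the zero set of a nonzero polynomial has measure zero.

## 2. RETRIEVING AN MLSVD FROM A BRKS LINEAR SYSTEM

In tensor form, a BRKS system with generating matrices $\mathbf A^{(m,n)}\in\mathbb R^{P_{mn}\times I_n}$ provides the measurements
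$$\mathcal B^{(m)}=[\![\mathcal X;\mathbf A^{(m,1)},\dots,\mathbf A^{(m,N)}]\!]\quad\text{for } m=1,\dots,N+1. \tag{1}$$
We put $r_{mn}=\mathrm r(\mathbf A^{(m,n)}\mathbf U^{(n)})$, so that $r_{mn}\le R_n$. The next two subsections define "retrieved" in the sense in which it is used in the proof of [1, Theorem 1].

### 2.1. Retrieving the Factor Matrices

The factor matrices are *retrieved* if, for $m=1,\dots,N$, the system
$$\mathbf A^{(m,m)}\mathbf F=\mathbf B^{(m)}_{[m]} \tag{2}$$
has a unique solution and the column space of that solution is $\mathrm{col}(\mathbf U^{(m)})$.

This system always has a solution $\mathbf F^{(m)}$, obtained by multiplying $\mathcal X$ by $\mathbf A^{(m,n)}$ in every mode $n\ne m$ and unfolding in mode $m$. Its columns are linear combinations of mode-$m$ vectors of $\mathcal X$, so they lie in $\mathrm{col}(\mathbf U^{(m)})$.

### 2.2. Retrieving the Core Tensor

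Given the factor matrices, the core is *retrieved* if $\mathcal S$ is the only solution in $\mathbb R^{R_1\times\cdots\times R_N}$ of
$$[\![\mathcal S;\mathbf A^{(N+1,1)}\mathbf U^{(1)},\dots,\mathbf A^{(N+1,N)}\mathbf U^{(N)}]\!]=\mathcal B^{(N+1)}. \tag{3}$$
Once both steps succeed, an MLSVD of the small tensor $\mathcal S$ yields an MLSVD of $\mathcal X$.

### 2.3. A Block Row Measures a Corner of the Core

**Lemma 1.** *Fix the factor matrices, the generating matrices and a block row $m\in\{1,\dots,N+1\}$. There is a linear bijection $\mathcal S\mapsto\mathcal T$ of $\mathbb R^{R_1\times\cdots\times R_N}$ such that $\mathcal B^{(m)}$ and the leading $r_{m1}\times\cdots\times r_{mN}$ corner $\mathcal C$ of $\mathcal T$ determine each other and have the same multilinear rank.*

*Proof:* Take a rank factorization of $\mathbf A^{(m,n)}\mathbf U^{(n)}$ and complete the rows of its right factor to a basis. This gives
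$$\mathbf A^{(m,n)}\mathbf U^{(n)}=\mathbf L^{(n)}\,[\mathbf I_{r_{mn}}\ \ \mathbf 0]\,\mathbf Q^{(n)},$$
with $\mathbf L^{(n)}$ of full column rank and $\mathbf Q^{(n)}$ invertible. Let $\mathcal T=[\![\mathcal S;\mathbf Q^{(1)},\dots,\mathbf Q^{(N)}]\!]$. The middle factors extract the corner, so $\mathcal B^{(m)}=[\![\mathcal C;\mathbf L^{(1)},\dots,\mathbf L^{(N)}]\!]$. Left inverses of the $\mathbf L^{(n)}$ take $\mathcal B^{(m)}$ back to $\mathcal C$, and neither direction can increase the multilinear rank. If some $r_{mn}=0$, the corner is empty and $\mathcal B^{(m)}=0$. ∎

### 2.4. Conditions for MLSVD Retrieval

Conditions 1), 2) and 3) below are those of [1, Theorem 1]. That theorem asserts, for every core, that 1) and 2) characterize retrieval of the factor matrices and that 3) characterizes retrieval of the core.

**Theorem 1.** *Let $\mathcal X$ have multilinear rank $(R_1,\dots,R_N)$ and be measured as in Equation (1). Consider the conditions*
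$$\begin{aligned}
1)\quad&\mathrm r(\mathbf A^{(m,m)})=I_m&&\text{for } m=1,\dots,N;\\
2)\quad&\textstyle\prod_{n\ne m}r_{mn}\ge R_m&&\text{for } m=1,\dots,N;\\
2^*)\quad&\mathrm r(\mathbf B^{(m)}_{[m]})=R_m&&\text{for } m=1,\dots,N;\\
3)\quad&\textstyle\prod_{n=1}^N r_{N+1,n}=\prod_{n=1}^N R_n.
\end{aligned}$$

*(a) The factor matrices are retrieved if and only if $1)$ and $2^*)$ hold.*

*(b) Suppose that $1)$ holds. Then $2^*)$ implies $2)$. Conversely, for any fixed factor matrices and generating matrices, $2)$ implies $2^*)$ for almost every core.*

*(c) Given the factor matrices, the core is retrieved if and only if $3)$ holds.*

*Proof:* Part (a): Equation (2) is consistent, so its solution is unique if and only if $\mathbf A^{(m,m)}$ has full column rank. In that case $\mathrm r(\mathbf F^{(m)})=\mathrm r(\mathbf B^{(m)}_{[m]})$. The columns of $\mathbf F^{(m)}$ lie in the $R_m$-dimensional space $\mathrm{col}(\mathbf U^{(m)})$, so they span it if and only if this rank is $R_m$.

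Part (b): Condition 1) gives $r_{mm}=R_m$. By Lemma 1, $\mathbf B^{(m)}_{[m]}$ has the same rank as the unfolded corner $\mathbf C_{[m]}$, which has $R_m$ rows and $\prod_{n\neq m}r_{mn}$ columns. Rank $R_m$ thus requires 2). If 2) holds, the first $R_m$ columns form a square matrix of distinct entries of $\mathcal T$. Its determinant is a nonzero polynomial in $\mathcal T$, hence in $\mathcal S$. For almost every $\mathcal S$, these determinants are nonzero for all $m=1,\dots,N$.

Part (c): By Lemma 1, Equation (3) fixes the corner $\mathcal C$ and leaves all other entries of $\mathcal T$ free. The solution is unique if and only if the corner contains every entry. It contains $\prod_n r_{N+1,n}$ of the $\prod_n R_n$ entries. ∎

Thus [1, Theorem 1] holds for almost every core. Its necessity claim and its claim about the core hold for every core.

The generic conditions are those of [1, Theorem 2].

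**Theorem 2.** *For fixed factor matrices and generic generating matrices, conditions $1)$, $2)$ and $3)$ are respectively equivalent to*
$$\begin{aligned}
1)\quad&P_{mm}\ge I_m&&\text{for } m=1,\dots,N;\\
2)\quad&\textstyle\prod_{n\ne m}\min(P_{mn},R_n)\ge R_m&&\text{for } m=1,\dots,N;\\
3)\quad&P_{N+1,n}\ge R_n&&\text{for } n=1,\dots,N.
\end{aligned}$$
*For such generating matrices, these inequalities are necessary for retrieval for every core, and sufficient for almost every core.*

*Proof:* Let $\mathbf U\in\mathbb R^{I\times R}$ have orthonormal columns and let $\mathbf A\in\mathbb R^{P\times I}$. The product $\mathbf A\mathbf U$ takes any prescribed value $\mathbf E$ at $\mathbf A=\mathbf E\mathbf U^{\mathrm T}$. Its leading minor of order $\min(P,R)$ is therefore a nonzero polynomial in $\mathbf A$. Taking $\mathbf U=\mathbf U^{(n)}$ and $\mathbf U=\mathbf I$ shows that, generically, $r_{mn}=\min(P_{mn},R_n)$ and $\mathrm r(\mathbf A^{(m,m)})=\min(P_{mm},I_m)$. Substitute these values in Theorem 1. ∎

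The following two remarks are not needed for the proofs.

*Remark 1:* If 1) holds and $r_{mn}=R_n$ for all $m,n\le N$, each corner is the whole of $\mathcal T$, so $2^*)$ holds for every core. For generic generating matrices, it therefore suffices to strengthen the second inequality of Theorem 2 to $P_{mn}\ge R_n$. For $N=2$ we have $R_1=R_2$, and 1) and 2) already force $r_{mn}=R_n$. The printed theorem is thus correct for matrices.

*Remark 2:* Necessity has to be understood block row by block row, since a last block row of identity matrices would reveal $\mathcal X$ on its own. In this sense, part (a) does not depend on the algorithm. If $1)$ or $2^*)$ fails for some $m$, another tensor of multilinear rank at most $(R_1,\dots,R_N)$ has the same $\mathcal B^{(m)}$ and a different mode-$m$ subspace.

To see this, consider $\mathcal X\cdot_m(\mathbf I-\mathbf z\mathbf u^{\mathrm T})$ for a unit vector $\mathbf u\in\mathrm{col}(\mathbf U^{(m)})$. This changes $\mathbf B^{(m)}_{[m]}$ by $-(\mathbf A^{(m,m)}\mathbf z)(\mathbf u^{\mathrm T}\mathbf F^{(m)})$.

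- If $\mathbf A^{(m,m)}$ has a null vector $\mathbf z$ outside $\mathrm{col}(\mathbf U^{(m)})$, take any $\mathbf u$. The new subspace contains $\mathbf u-\mathbf z$, which the old one does not.
- Otherwise, the failure of $1)$ or $2^*)$ provides a $\mathbf u$ with $\mathbf A^{(m,m)}\mathbf u=\mathbf 0$ or $\mathbf u^{\mathrm T}\mathbf F^{(m)}=\mathbf 0$. Take $\mathbf z=\mathbf u$. The new subspace is orthogonal to $\mathbf u$.

## 3. A TENSOR THAT CANNOT BE RETRIEVED

In this section, we show that "almost every core" cannot be improved to "every core". This remains so if the generating matrices are generic and all block rows may be used together.

**Theorem 3.** *Let $R\ge4$, $N=3$ and $I_1=I_2=I_3=3R$. For $m,n\in\{1,2,3\}$, set*
$$P_{mm}=3R,\qquad P_{mn}=R-2\ \ (n\ne m),\qquad P_{4n}=R.$$
*There is a tensor $\mathcal X$ of multilinear rank $(R,R,R)$ with the following properties. Generic generating matrices of these sizes satisfy conditions $1)$, $2)$ and $3)$. Whenever the generating matrices satisfy these conditions, some tensor $\mathcal X'$ of multilinear rank $(R,R,R)$ has the same four measurements as $\mathcal X$ but a different mode-1 subspace.*

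*Proof:* Let $\mathbf e_1,\dots,\mathbf e_R$ be the standard basis of $\mathbb R^R$. Take any column-wise orthonormal factor matrices, and the core with slices
$$\mathbf S_{1::}=\mathbf I_R,\qquad \mathbf S_{i::}=\mathbf e_i\mathbf e_1^{\mathrm T}\quad\text{for } i=2,\dots,R.$$
The slices are linearly independent and the first is invertible, so the multilinear rank is $(R,R,R)$. Since $(R-2)^2\ge R$, Theorem 2 shows that the three conditions hold generically.

Now fix generating matrices that satisfy them. Choose a unit vector $\mathbf w\in\mathbb R^R$ and a nonzero vector $\mathbf z\in\mathbb R^{3R}$ with
$$w_1=0,\qquad \mathbf A^{(1,2)}\mathbf U^{(2)}\mathbf w=\mathbf 0,\qquad \mathbf A^{(m,1)}\mathbf z=\mathbf 0\quad\text{for } m=2,3,4.$$
This is possible because there are only $R-1$ equations for $\mathbf w$ and $3R-4$ for $\mathbf z$. As $\sum_i w_i\mathbf S_{i::}=\mathbf w\mathbf e_1^{\mathrm T}$, we have
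$$\mathcal X':=[\![\mathcal S;\mathbf U^{(1)}+\mathbf z\mathbf w^{\mathrm T},\mathbf U^{(2)},\mathbf U^{(3)}]\!]=\mathcal X+\mathbf z\otimes(\mathbf U^{(2)}\mathbf w)\otimes(\mathbf U^{(3)}\mathbf e_1).$$
The first block row annihilates the added term in mode 2, and the other three annihilate it in mode 1. Hence all measurements agree.

By condition 3), the matrix $\mathbf A^{(4,1)}(\mathbf U^{(1)}+\mathbf z\mathbf w^{\mathrm T})=\mathbf A^{(4,1)}\mathbf U^{(1)}$ is invertible. It follows that $\mathbf U^{(1)}+\mathbf z\mathbf w^{\mathrm T}$ has full column rank, so $\mathcal X'$ has multilinear rank $(R,R,R)$. It also follows that $\mathbf z\notin\mathrm{col}(\mathbf U^{(1)})$. The mode-1 subspace of $\mathcal X'$ contains $\mathbf U^{(1)}\mathbf w+\mathbf z$, and therefore differs from that of $\mathcal X$. ∎

## 4. CONCLUSION AND FURTHER WORK

We have obtained the conditions for noiseless MLSVD retrieval from the fact that each block row measures a corner of the core. The core is retrieved exactly when its corner is the whole tensor. Under condition 1), a factor matrix is retrieved exactly when the unfolding of its corner has independent rows. Condition 2) of [1] only counts the columns of that unfolding, which is always necessary and is sufficient for almost every core.

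The distinction affects the number of measurements. Consider multilinear rank $(R,R,R)$ and generic generating matrices that meet the first and third inequalities of Theorem 2. Compressing to $P_{mn}=\lceil\sqrt R\,\rceil$ suffices for almost every core, and $P_{mn}=R$ suffices for each fixed core, whereas $P_{mn}=R-2$ can fail. We leave open the exact worst-case sizes for general multilinear ranks. We also make no claim about the canonical polyadic and tensor train theorems of [1].
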